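\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\pmap}{\textsc{Partial MAP}}
\newcommand{\fproblem}[3]{\begin{flushleft}\noindent{\sc #1}\\
{\bf Instance: }#2.\\{\bf Output: }#3.\end{flushleft}}

\begin{document}
\title{Counting and finding dissimilar explanations in Bayesian networks:
A sharp power law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dissimilar explanations: A sharp power law}
\institute{}
\maketitle

\begin{abstract}
How many explanations in a Bayesian network can be both plausible and mutually
dissimilar, and how much harder is it to find them than to find the best one?
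We answer both questions for networks with noisy parameters, with no
restriction on the treewidth or on the hidden variables. Let there be $n$
binary explanation variables, let $1/\phi$ measure the noise, and put
$\kappa=2\phi n/d$. The number of explanations within a factor $r$ of the best
one and at pairwise Hamming distance at least $d$ obeys a power-law bound in
$r$ with critical exponent $\kappa$. An expected $O(n^3r^{\kappa})$ calls to a
MAP solver yield a list in which every explanation within a factor $r$ has a
representative that is at least as probable and at distance less than $d$. In
both results the exponent is optimal, including the constant $2$.
\end{abstract}

\section{Introduction}

A user of a Bayesian network is often not satisfied with the MAP explanation of
the evidence. She also wants to know whether a very different explanation is
almost as probable. Kwisthout \cite{Kwisthout18} showed that finding a highly
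ranked explanation at a prescribed Hamming distance from the MAP explanation is
at least as hard as \pmap\ itself. His reduction creates explanations with
exactly equal probabilities, and he left open the version in which plausibility
is measured by {\em value}, that is, by the ratio $r$ to the highest
probability. He also observed that value and structure need not be related: the
landscape of explanations may have one peak, have several, or look like noise.
This leaves two questions.

\begin{enumerate}
\item Which landscapes can occur when the parameters are not tuned exactly? In
particular, how many mutually dissimilar explanations can be plausible?
\item Does the reduction have a converse? If we can find the best explanation,
can we also find all substantially different good ones?
\end{enumerate}

In the worst case there are exponentially many such explanations, and finding
one may take exponentially many calls to a MAP solver. Parameters, however, are
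elicited or estimated with limited accuracy. We therefore use smoothed analysis
\cite{Spielman04}: the network is arbitrary, but the parameters of the
explanation variables are perturbed. Both questions then turn out to have the
same answer, namely $r^{\kappa}$ with $\kappa=2\phi n/d$.

For example, take any network with binary nodes and indegree at most $2$, and
draw each parameter of each explanation variable uniformly from an interval of
length $\sigma$. Call two explanations dissimilar if they differ in a fraction
$\delta$ of the variables. Then $\kappa\le 8/(\sigma\delta)$, whatever the size
of the network. The number of mutually dissimilar plausible explanations is thus
polynomial in $r$, and polynomially many MAP calls find representatives of all
of them. Enumerating the best explanations \cite{Lawler72} does not achieve this.
Already with independent variables and fixed $r>1$ there can typically be
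$2^{\Omega(\sqrt n)}$ plausible explanations, obtained by flipping subsets of
the $\Theta(\sqrt n)$ least certain variables.

Existing methods penalize similarity to earlier answers \cite{Batra12}, use the
graph structure to find local maxima \cite{Chen13}, or treat the distance and
the number of solutions as small parameters \cite{Kumabe24}. Two other lines of
work are closer to ours. The first is the isolation lemma \cite{Mulmuley87}, in
the form of Beier and V\"ocking \cite{Beier06}, which R\"oglin and Teng
\cite{Roeglin09} extended to a constant number of solutions. For additive
weights it implies that a plausible explanation at distance at least $d$ from
the best one exists with probability at most $\kappa\ln r$. This says nothing
once $\kappa\ln r\ge1$. The second is the work of Chatterjee and Ray
\cite{Chatterjee24}. For a range of random optimization problems they prove
that the number of well-separated near-optimal solutions stays bounded in
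probability as the problem grows, so the qualitative phenomenon is due to them.
To our knowledge the optimal exponent, the algorithm, and the lower bound on the
number of calls are new, even for additive weights. So is the treatment of
hidden variables, which make the objective non-linear in the perturbed
parameters.

Section \ref{Preliminaries} fixes the notation and the noise model. In Section
\ref{Main} we prove the power law, give the algorithm, and show that neither
exponent can be improved. Section \ref{Conclusion} lists what remains open.

\section{Preliminaries}
\label{Preliminaries}

A \pmap\ instance consists of a Bayesian network whose variables are divided
into an explanation set $\mathbf{H}=\{H_1,\dots,H_n\}$, evidence variables with
observed values $\be$, and hidden variables. The $H_i$ are binary; the other
variables need not be. An {\em explanation} is an assignment $\bh\in\{0,1\}^n$
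to $\mathbf{H}$, and its {\em score} is $s(\bh)=\ln\pr(\bh,\be)$, where the
hidden variables are summed out. We assume that
$F=\{\bh:\pr(\bh,\be)>0\}$ is non-empty. A MAP explanation $\bh^*$ maximizes
$s$. We write $\pr$ for probabilities in the network, and $\PP$ and $\EE$ for
probabilities and expectations over random parameters and coin tosses.

A partial assignment $\ba$ to $\mathbf{H}$ is {\em feasible} if some member of
$F$ extends it. We then write $V(\ba)$ for the highest score of an extension,
and $\best(\ba)$ for an extension with that score. A {\em MAP call} on $\ba$
returns $\best(\ba)$ and its score, or reports that $\ba$ is infeasible. This is
\pmap\ on the same network, with $\ba$ added to the evidence.

Let $d_H$ denote Hamming distance, let $d\in\{1,\dots,n\}$, and let $r\ge1$.

\begin{definition}
An explanation $\bh$ is {\em $r$-good} if $\pr(\bh,\be)\ge\pr(\bh^*,\be)/r$. It
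is a {\em $d$-mode} if no explanation at distance less than $d$ is more
probable. A set is {\em $d$-separated} if its members have pairwise distance at
least $d$. We write $K(r,d)$ for the largest size of a $d$-separated set of
$r$-good explanations, and $M(r,d)$ for the number of $r$-good $d$-modes.
\end{definition}

The noise model asks that for each value $v$ of each $H_i$, the parameters have
some randomness in a direction that favors all explanations with $h_i=v$
equally.

\begin{definition}[smooth network]
\label{smooth}
Let the scores be measurable functions of independent random parameters
$\theta_1,\dots,\theta_n$, and let $F$ not depend on these parameters. The
network is {\em $\phi$-smooth} if, for each $i$ and each $v\in\{0,1\}$, the
parameter $\theta_i$ can be described by coordinates
$(u,z)\in\mathbb{R}\times\mathbb{R}^k$, $k\ge0$, with a density $f_{iv}$, such
that the following hold.
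\begin{enumerate}
\item[(S1)] $\int\sup_u f_{iv}(u,z)\,dz\le\phi$. For $k=0$ this means
$f_{iv}\le\phi$.
\item[(S2)] If $z$ and all $\theta_j$ with $j\ne i$ are fixed, then $u$ ranges
over an interval. On this interval, after subtracting a term common to all
scores, $s(\bh)-u$ is constant if $h_i=v$, and $s(\bh)$ is non-increasing if
$h_i\ne v$.
\end{enumerate}
For such a network we put $\kappa=2\phi n/d$.
\end{definition}

Ties within $F$ have probability zero: if $h_i=v\ne h'_i$, then
$s(\bh)-s(\bh')$ is strictly increasing in $u$. In particular
$M(r,d)\le K(r,d)$ almost surely.

The simplest example is the {\em additive model}, in which
\begin{equation}
\label{additive}
s(\bh)=s_0(\bh)+\sum_i w_ih_i
\end{equation}
up to a common term. Here $s_0$ is any function with values in
$\mathbb{R}\cup\{-\infty\}$, and the $w_i$ are independent with densities at
most $\phi$. Definition \ref{smooth} holds with $u=w_i$ for $v=1$ and $u=-w_i$
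for $v=0$. This model arises when $H_i$ is a root with prior log-odds $w_i$, or
receives virtual evidence with log-likelihood ratio $w_i$. It also covers every
$0/1$ optimization problem with a perturbed linear objective. Our main example
is the direct perturbation of the conditional probability tables (CPTs).

\begin{lemma}
\label{cpt}
Suppose that the CPT of each $H_i$ has at most $\rho$ rows $\pi$. Let the
entries $\pr(H_i=1\mid\pi)$ be independent, each uniform on an open subinterval
of $(0,1)$ of length $\sigma$, and let all other CPTs be fixed arbitrarily. Then
the network is $(\rho/\sigma)$-smooth.
\end{lemma}

\begin{proof}
Let $\theta_i$ be the CPT of $H_i$. Its entries are positive, so $F$ does not
depend on it. Fix $v$ and a row $\pi_0$. Put $y_\pi=\ln\pr(H_i=v\mid\pi)$,
$u=y_{\pi_0}$, and $z=(y_\pi-y_{\pi_0})_{\pi\ne\pi_0}$. We have
$\pr(\bh,\be)=\sum_\pi c_\pi(\bh)\pr(h_i\mid\pi)$, where the $c_\pi(\bh)\ge0$
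do not depend on $\theta_i$. Increasing $u$ by $\delta$ with $z$ fixed
multiplies every $\pr(H_i=v\mid\pi)$ by $e^\delta$ and decreases every
$\pr(H_i=1-v\mid\pi)$. Since $y$ ranges over a box, (S2) follows.

On this box $y$ has density $\prod_\pi(e^{y_\pi}/\sigma)$, and the map
$y\mapsto(u,z)$ preserves volume. For fixed $z$ the density increases with $u$.
Its supremum is therefore its limiting value on one of the upper faces
$y_\pi=\ln b_\pi$ of the box, where $b_\pi\le1$. On such a face, $z$ is an
affine function of the remaining coordinates of $y$, with determinant $\pm1$.
The face thus contributes at most $b_\pi/\sigma$ to the integral in (S1). There
are at most $\rho$ upper faces. \qed
\end{proof}

If the other CPTs are perturbed too, independently of these, our upper bounds
apply after conditioning on them. As is usual in smoothed analysis, we treat
parameters as real numbers.

\section{Main results}
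\label{Main}

We consider two problems. The first asks for a summary of all plausible
explanations. The second is the value version of the problem in
\cite{Kwisthout18}, with a slack $d$ in the distance.

\fproblem{$(r,d)$-Covering Partial MAP}
{A \pmap\ instance}
{A list $L$ of $r$-good explanations such that for every $r$-good $\bx$ there
is a $\by\in L$ with $d_H(\bx,\by)<d$ and $s(\by)\ge s(\bx)$}

\fproblem{$(r,D,d)$-Dissimilar Partial MAP}
{A \pmap\ instance with a unique MAP explanation $\bh^*$, in which some
$r$-good explanation has distance at least $D$ from $\bh^*$}
{An $r$-good explanation at distance more than $D-d$ from $\bh^*$}

A solution to the first problem contains a solution to the second, and it
contains every $r$-good $d$-mode if there are no ties. We first bound $K(r,d)$.
We then bound $M(r,d)$ by a different argument, which also yields the algorithm.
The lower bounds follow in Sections \ref{Optimality} and \ref{Single}.

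For $\alpha>0$ let $c_\alpha=2\int_{1/2}^1y^{-\alpha}\,dy$. Note that
$c_\alpha\to1$ as $\alpha\to0$.

\begin{theorem}
\label{packing}
In a $\phi$-smooth network, for all $\alpha>0$ and $\beta>c_\alpha\kappa$,
\[
\EE\Bigl[\Bigl(\sup_{r\ge1}\frac{K(r,d)}{r^{\beta}}\Bigr)^{\alpha}\Bigr]
\le\Bigl(1-\frac{c_\alpha\kappa}{\beta}\Bigr)^{-\max(1,\alpha)}.
\]
\end{theorem}

The proof integrates the variance of a variable against its own perturbation, a
device familiar from the theory of spin glasses. We apply it to the heaviest
separated set, which itself changes with the parameters, and obtain a recursion
over partial assignments.

\begin{proof}
Put $\lambda=c_\alpha\kappa/\beta<1$ and $C=(1-\lambda)^{-\max(1,\alpha)}$. For
feasible $\ba$ define
\[
\Phi(\ba)=\max_X\sum_{\bx\in X}e^{\beta s(\bx)},\qquad
Z(\ba)=\Phi(\ba)\,e^{-\beta V(\ba)},
\]
where $X$ ranges over the $d$-separated sets of extensions of $\ba$ in $F$. Then
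$1\le Z(\ba)\le2^n$, and $K(r,d)\le r^\beta Z(\emptyset)$ for all $r$. It
suffices to prove the following claim: for any fixed parameters of the variables
assigned by $\ba$, we have $\EE Z(\ba)^\alpha\le C$, the expectation being over
the remaining parameters. We use induction on the number of unassigned
variables. If there are none, then $Z(\ba)=1$.

Write $Z=Z(\ba)$. Let $X$ be the first set, in some fixed order, that attains
$\Phi(\ba)$. Let $\mu(\bx)=e^{\beta s(\bx)}/\Phi(\ba)$ for $\bx\in X$, and let
$p_{iv}=\mu\{\bx:x_i=v\}$. Every atom of $\mu$ is at most $1/Z$. Two independent
samples from $\mu$ are therefore distinct with probability at least $1-1/Z$, and
then their distance is at least $d$. Their expected distance is
$\sum_i2p_{i0}p_{i1}$, summed over the unassigned variables. Hence
\begin{equation}
\label{spread}
d\,(Z^\alpha-Z^{\alpha-1})\le\sum_{i,v}T_{iv},\qquad
T_{iv}=2p_{iv}(1-p_{iv})\,Z^\alpha\,\mathbf{1}[p_{iv}\ge\tfrac12].
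\end{equation}

Fix $i$ and $v$, and put $\ba'=\ba\cup\{H_i=v\}$ and $p=p_{iv}$. If $\ba'$ is
infeasible, then $T_{iv}=0$. Otherwise take the coordinates $(u,z)$ for $(i,v)$
and let only $u$ vary. By (S2) we can rescale all weights $e^{\beta s(\bx)}$ by
a common factor so that those with $x_i=v$ are constant, while the others grow
by a factor of at least $e^{\beta\delta}$ when $u$ decreases by $\delta$. This
does not affect $Z$, $Z(\ba')$, $\mu$, or the ratio
\[
q(u)=\Phi(\ba')/\Phi(\ba)\in(0,1].
\]
After rescaling, $\Phi(\ba')$ and $Z(\ba')$ are constant and $\Phi(\ba)$ is
non-increasing. So $q$ is non-decreasing. Since $\{\bx\in X:x_i=v\}$ is
$d$-separated and $V(\ba)\ge V(\ba')$, we have
\begin{equation}
\label{pq}
p\le q\qquad\text{and}\qquad Z\le Z(\ba')/q.
\end{equation}
Take the set $X$ that is optimal at $u$ and evaluate its weight at $u-\delta$.
This gives
\[
\frac{q(u)}{q(u-\delta)}\ge p+(1-p)e^{\beta\delta}\ge1+\beta\delta(1-p).
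\]
Wherever $q$ is differentiable, and thus almost everywhere, it follows that
$q'\ge\beta(1-p)q\ge\beta p(1-p)$. Together with (\ref{pq}) this yields
\[
\int T_{iv}\,du\le\frac2\beta\,Z(\ba')^\alpha
\int q^{-\alpha}\,\mathbf{1}[q\ge\tfrac12]\,q'\,du
\le\frac{c_\alpha}{\beta}\,Z(\ba')^\alpha,
\]
where the last step uses only that $q$ is non-decreasing and at most $1$.

Now bound $f_{iv}(u,z)$ by its supremum over $u$. For each $z$, the induction
hypothesis bounds the expectation of $Z(\ba')^\alpha$ over the other unassigned
parameters by $C$. So (S1) gives $\EE T_{iv}\le\phi c_\alpha C/\beta$. There are
at most $2n$ terms in (\ref{spread}), whence
\[
\EE Z^\alpha-\EE Z^{\alpha-1}\le\lambda C.
\]
If $\alpha\le1$, then $Z^{\alpha-1}\le1$ and $\EE Z^\alpha\le1+\lambda C=C$. If
$\alpha>1$, put $Y=\EE Z^\alpha\ge1$. Jensen's inequality gives
$Y-Y^{1-1/\alpha}\le\lambda C=C-C^{1-1/\alpha}$. The function
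$y-y^{1-1/\alpha}$ is strictly increasing for $y\ge1$, so $Y\le C$. \qed
\end{proof}

\begin{corollary}[power law]
\label{powerlaw}
Let $0<\epsilon,\eta\le1$. In a $\phi$-smooth network, with probability at least
$1-\eta$,
\[
K(r,d)\le\Bigl(\frac{4}{\epsilon\eta}\Bigr)^{1/\epsilon}r^{(1+\epsilon)\kappa}
\qquad\text{for all $r\ge1$ simultaneously.}
\]
\end{corollary}

\begin{proof}
Take $\alpha=\epsilon$ and $\beta=(1+\epsilon)\kappa$. By concavity,
$c_\epsilon\le(2\ln2)^\epsilon\le1+\epsilon/2$. Hence
$1-c_\epsilon\kappa/\beta\ge\epsilon/4$, and Markov's inequality applies. \qed
\end{proof}

So under noise, value, rank, and structure constrain each other. In every list
of mutually dissimilar explanations, the $m$-th best has at most
$O(m^{-1/((1+\epsilon)\kappa)})$ times the probability of the MAP explanation.

To find such explanations we repeatedly contradict the currently best one in a
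single variable. Consider a sequence $(i_1,v_1),\dots,(i_t,v_t)$ with $t\ge0$
and distinct indices. Put $\ba_0=\emptyset$,
$\ba_j=\ba_{j-1}\cup\{H_{i_j}=v_j\}$, and
$\bar\ba_j=\ba_{j-1}\cup\{H_{i_j}=1-v_j\}$. The sequence is a {\em descent} if
$\ba_t$ is feasible, $\best(\ba_t)$ is $r$-good, and $\best(\ba_{j-1})$ extends
$\bar\ba_j$ for $j=1,\dots,t$. We say that it {\em ends in} $\best(\ba_t)$.

\begin{lemma}
\label{descents}
In a $\phi$-smooth network the following hold.
\begin{enumerate}
\item[(a)] Fix a sequence for which all $\ba_j$ and $\bar\ba_j$ are feasible,
and let $\Delta_j=V(\bar\ba_j)-V(\ba_j)$. Then
$\PP[(\Delta_1,\dots,\Delta_t)\in A]\le\phi^t\,\mathrm{vol}(A)$ for every Borel
set $A\subseteq\mathbb{R}^t$.
\item[(b)] Give each descent of length $t$ the weight $d^{-t}$. The expected
total weight of all descents is at most $r^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
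(a) It suffices to consider a box $A=I_1\times\dots\times I_t$. Let $(u_j,z_j)$
be the coordinates for $(i_j,v_j)$, and fix everything except $u_1,\dots,u_t$.
For $k<j$, all extensions of $\ba_j$ and of $\bar\ba_j$ have $H_{i_k}=v_k$. By
(S2) a change of $u_k$ shifts their scores equally, so $\Delta_j$ does not
depend on $u_k$. Also by (S2), increasing $u_j$ by $\delta$ decreases $\Delta_j$
by at least $\delta$. Given $u_{j+1},\dots,u_t$, the set of $u_j$ with
$\Delta_j\in I_j$ thus has measure at most $|I_j|$. Integrating over
$u_1,u_2,\dots,u_t$ in this order shows that the event has Lebesgue measure at
most $\prod_j|I_j|$ in $(u_1,\dots,u_t)$. Bound each density by its supremum
over $u_j$, integrate over the $z_j$ using (S1), and average over the other
parameters.

(b) In a descent, $V(\bar\ba_j)=V(\ba_{j-1})$. Hence $\Delta_j\ge0$ and
$\sum_j\Delta_j=V(\emptyset)-V(\ba_t)\le\ln r$. These inequalities define a
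simplex of volume $(\ln r)^t/t!$. There are at most $(2n)^t$ sequences of length
$t$, so by (a) the expected total weight is at most
\[
\sum_{t\ge0}\Bigl(\frac{2n}{d}\Bigr)^t\frac{(\phi\ln r)^t}{t!}=r^\kappa,
\]
as claimed. \qed
\end{proof}

\begin{theorem}
\label{modes}
In a $\phi$-smooth network, $\EE M(r,d)\le r^\kappa$.
\end{theorem}

\begin{proof}
Fix parameters without ties and an $r$-good $d$-mode $\bx$. Start with
$\ba=\emptyset$. As long as $d_H(\bx,\best(\ba))\ge d$, choose uniformly a
position $i$ in which the two differ, and add $H_i=x_i$ to $\ba$. This process
stops after at most $n$ steps. Since $\bx$ always extends $\ba$, we have
$V(\ba)\ge s(\bx)$, so the chosen sequence is a descent. It ends in an
explanation that is at distance less than $d$ from $\bx$ and at least as
probable, which must be $\bx$ itself. Any given sequence of length $t$ is chosen
with probability at most $d^{-t}$. The descents that end in $\bx$ therefore have
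total weight at least $1$. Sum over $\bx$ and apply Lemma \ref{descents}(b).
\qed
\end{proof}

This process needs to know $\bx$. We replace it by a branching process that does
not, using the following recursive procedure.

\begin{flushleft}
{\sc Explore}$(\ba,\by)$\\
Add $\by$ to $L$. For each $H_i$ not assigned by $\ba$, do the following
independently with probability $1/d$: make a MAP call on
$\ba'=\ba\cup\{H_i=1-y_i\}$, and if it returns an $r$-good explanation $\by'$,
run {\sc Explore}$(\ba',\by')$.
\end{flushleft}

The algorithm finds $\bh^*$, runs {\sc Explore}$(\emptyset,\bh^*)$ independently
$2n(n+1)$ times, and outputs $L$. It does not need to know $\phi$.

\begin{theorem}
\label{algorithm}
On every instance, the algorithm solves $(r,d)$-{\sc Covering Partial MAP} with
probability at least $1-3^{-n}$. On a $\phi$-smooth network its expected number
of MAP calls is $O(n^3r^\kappa/d)$.
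\end{theorem}

\begin{proof}
Only $r$-good explanations are listed. Fix an $r$-good $\bx$, and say that $\by$
{\em represents} $\bx$ if $d_H(\bx,\by)<d$ and $s(\by)\ge s(\bx)$. We claim that
if $\bx$ extends $\ba$, and $\ba$ leaves $m$ variables unassigned, then
{\sc Explore}$(\ba,\best(\ba))$ lists a representative of $\bx$ with probability
at least $1/(m+1)$.

Let $\by=\best(\ba)$, so that $s(\by)\ge s(\bx)$. If $d_H(\bx,\by)<d$, which is
the case when $m=0$, we are done. Otherwise consider $d$ positions in which
$\bx$ and $\by$ differ. Each is selected with probability $1/d$. If it is, then
$\bx$ extends $\ba'$, so the call returns an $r$-good explanation. By induction
the recursion then succeeds with probability at least $1/m$. These trials are
independent, so all of them fail with probability at most
\[
\Bigl(1-\frac1{dm}\Bigr)^d\le e^{-1/m}\le\frac{m}{m+1}.
\]
This proves the claim. All $2n(n+1)$ runs therefore fail for $\bx$ with
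probability at most $e^{-2n}$. A union bound over $\bx$ gives
$2^ne^{-2n}\le3^{-n}$.

Every invocation of {\sc Explore} corresponds to a descent, and in one run a
descent of length $t$ is reached with probability $d^{-t}$. By Lemma
\ref{descents}(b), a run has at most $r^\kappa$ invocations in expectation. Each
of these itself makes at most $n/d$ calls in expectation. \qed
\end{proof}

\begin{corollary}
\label{dissimilar}
Let $0<\epsilon<1$ and $1\le D\le n$. On a $\phi$-smooth network, an expected
$O(n^3r^{4\phi n/(\epsilon D)})$ MAP calls yield a list $L$ that has both of the
following properties with probability at least $1-3^{-n}$.
\begin{enumerate}
\item[(a)] If $\bx$ is $r$-good and $d_H(\bx,\bh^*)\ge D$, then some $\by\in L$
has $s(\by)\ge s(\bx)$ and $d_H(\by,\bh^*)>(1-\epsilon)D$.
\item[(b)] For every $k$, if $\bx_1,\dots,\bx_k$ are $r$-good and
$D$-separated, then there are $\by_1,\dots,\by_k\in L$ with
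$s(\by_j)\ge s(\bx_j)$ and pairwise distances above $(1-\epsilon)D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $d=\lceil\epsilon D/2\rceil$. Passing to a representative moves an
explanation by at most $d-1<\epsilon D/2$. \qed
\end{proof}

Nothing is lost in probability, and hence nothing in rank. For fixed $r$, $\phi$
and $\epsilon$, and $D=\Omega(n)$, the expected number of calls is polynomial.
This is a converse to the reduction in \cite{Kwisthout18}. Whenever MAP calls
take polynomial time, $L$ is then computed in expected polynomial time. An
example is (\ref{additive}) with attractive pairwise interactions on an
arbitrary graph, where each call is a minimum cut computation \cite{Greig89}.

The calls need not be exact. A {\em $\gamma$-approximate} call on a feasible
$\ba$ returns an extension with score at least $V(\ba)-\ln\gamma$, together with
that score. Let $\by_0$ be the answer for $\ba=\emptyset$. We start from $\by_0$
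instead of $\bh^*$, and recurse on $\by'$ if
$s(\by')\ge s(\by_0)-\ln(\gamma r)$.

\begin{corollary}
With $\gamma$-approximate calls the algorithm lists only $\gamma^2r$-good
explanations. With probability at least $1-3^{-n}$, every $r$-good $\bx$ has a
$\by\in L$ with $d_H(\bx,\by)<d$ and $s(\by)\ge s(\bx)-\ln\gamma$. The bound on
the expected number of calls grows by a factor of at most
$\gamma^{(n+2)\kappa}$.
\end{corollary}

\begin{proof}
The first statement follows from the test. If $\bx$ extends $\ba'$, the answer
has score at least $s(\bx)-\ln\gamma$ and passes the test. The induction in
Theorem \ref{algorithm} therefore gives the second statement. Along any sequence
that is reached, the answer for $\ba_{j-1}$ extends $\bar\ba_j$. Hence
$-\ln\gamma\le\Delta_j\le V(\ba_{j-1})-V(\ba_j)$, and
$\sum_j\Delta_j\le\ln(\gamma^2r)$. So $(\Delta_1,\dots,\Delta_t)$ lies in a
fixed simplex of volume at most $(\ln(\gamma^{n+2}r))^t/t!$. The count in Lemma
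\ref{descents}(b) now applies with $\gamma^{n+2}r$ in place of $r$. \qed
\end{proof}

For $\gamma\le1+1/((n+2)\kappa)$ this factor is at most $e$. One may thus use
the fully polynomial approximation scheme of de Campos \cite{Campos11} for
\pmap\ on networks of bounded treewidth and bounded cardinality, which include
binary polytrees of bounded indegree.

\subsection{On the optimality of the exponent}
\label{Optimality}

The next construction imitates Derrida's random energy model \cite{Derrida81}.
To keep the network small, it replaces independent energies by nested random
parity constraints, as used by Valiant and Vazirani \cite{Valiant86}.

\begin{theorem}
\label{sharp}
Let $\phi>0$, $0<\epsilon\le\frac12$, $1\le d\le\epsilon n/8$, and
$1\le r^\kappa\le e^{\epsilon^2d/16}$. There is a $\phi$-smooth network with
$n$ explanation variables, $O(n^2)$ binary nodes, and indegree at most $2$, in
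which
\[
K(r,d)\ge M(r,d)\ge2^{-10}\,r^{(1-\epsilon)\kappa}
\]
with probability at least $\frac12$.
\end{theorem}

\begin{proof}
Put $\beta=(1-\epsilon)\kappa$ and $R=r^\beta$. Since $M(r,d)\ge1$, we may
assume that $R\ge2^{10}$. Let the $H_i$ be roots whose log-odds $w_i$ are
uniform on $[-\frac1{2\phi},\frac1{2\phi}]$. Choose a uniformly random affine
map $\xi:\mathbb{F}_2^n\to\mathbb{F}_2^n$, and let $G(\bh)$ be the number of
leading zeros of $\xi(\bh)$. The $G(\bh)$ are pairwise independent, and
$\PP[G(\bh)\ge j]=2^{-j}$ for $0\le j\le n$.

Using $O(n^2)$ deterministic hidden nodes of indegree at most $2$, we compute
nodes $C_1,\dots,C_n$, where $C_j$ is true if and only if $G(\bh)\ge j$. Each
$C_j$ gets an evidence node as a child. Its observed value has probability $1$
if $C_j$ is true and $2^{-1/\beta}$ otherwise. For each $\xi$ this network is
$\phi$-smooth, by (\ref{additive}). It suffices to prove the probability bound
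over $w$ and $\xi$ together, since it then holds for some fixed $\xi$.

Let $\mu$ be the product distribution with
$\mu(\bh)\propto e^{\beta\sum_iw_ih_i}$, and put
$\tau(\bh)=2^{-G(\bh)}/\mu(\bh)$. Then $e^{\beta s(\bh)}\propto1/\tau(\bh)$. So
$\bh$ is $r$-good if and only if $\tau(\bh)\le R\min\tau$. For fixed $w$ and any
$t>0$,
\begin{equation}
\label{tail}
\PP[\tau(\bh)\le t]\le t\mu(\bh),\qquad
\PP[\tau(\bh)\le t]\ge\tfrac12t\mu(\bh)\ \text{ if }2^{-n}\le t\mu(\bh)\le1.
\end{equation}

Let $p_w$ be the probability that two independent samples from $\mu$ have
distance less than $d$. When $w$ is random too, this distance is binomially
distributed, with mean
\[
\nu=n\phi\int_{-1/(2\phi)}^{1/(2\phi)}\frac{2e^{\beta x}}{(1+e^{\beta x})^2}\,dx
=\frac{d}{1-\epsilon}\tanh\frac{(1-\epsilon)n}{2d}.
\]
The argument of $\tanh$ is at least $2/\epsilon$, and $\tanh y\ge1-1/y$. Hence
$d\le\frac{1-\epsilon}{1-\epsilon/2}\,\nu\le(1-\epsilon/2)\nu$. The Chernoff
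bound gives $\EE p_w\le e^{-\epsilon^2d/8}\le R^{-2}$. Put $t=R/8$. By Markov's
inequality, $t^2p_w\le\frac18$ except with probability $\frac18$.

Fix such a $w$, and let $A=\{\bh:\tau(\bh)\le t\}$. We bound the probabilities
of three events over $\xi$.
\begin{enumerate}
\item By (\ref{tail}), $\min\tau\le\frac18$ has probability at most $\frac18$.
\item By (\ref{tail}) and pairwise independence, $A$ fails to be $d$-separated
with probability at most $t^2p_w\le\frac18$.
\item Since $\mu(\bh)^2\le p_w$, every $\bh$ has $t\mu(\bh)\le1$. Those with
$t\mu(\bh)<2^{-n}$ have total mass at most $1/t\le\frac12$. So
$\EE|A|\ge t/4=R/32$ by (\ref{tail}). By pairwise independence and Chebyshev's
inequality, $|A|<R/64$ has probability at most $4/\EE|A|\le\frac18$.
\end{enumerate}
With probability at least $\frac12$, the vector $w$ is as required and none of
these events occurs. Then all members of $A$ are $r$-good. They are also
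$d$-modes, because $A$ is $d$-separated and contains every explanation that is
more probable than one of its members. So $M(r,d)\ge R/64$. \qed
\end{proof}

For $d=\lfloor\epsilon n/8\rfloor$ the theorem allows $r^\kappa$ to be
exponential in $n$. Consequently the constant $2$ in $\kappa=2\phi n/d$ cannot
be lowered in Corollary \ref{powerlaw} or in Theorem \ref{modes}, even at the
price of a factor polynomial in $n$. The same holds for the running time of any
algorithm for {\sc Covering Partial MAP}, since its output must contain all
$r$-good $d$-modes.

\subsection{On finding a single dissimilar explanation}
\label{Single}

The last argument rests on the length of the output. We now show that an
exponent of order $\kappa$ is needed even when just one explanation is wanted.

\begin{theorem}
\label{calls}
Let $\phi>0$, $r>1$, $2\le2d\le D\le n/4$, and $t=\min\{d,(\kappa\ln r)/64\}$.
Suppose that a randomized algorithm accesses the network only through MAP calls,
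and solves every instance of $(r,D,d)$-{\sc Dissimilar Partial MAP} with
probability at least $\frac23$. Then there is a $\phi$-smooth network on which
its expected number of calls is at least
\[
\frac12\min\Bigl\{1,\frac{\phi\ln r}{n}\Bigr\}\Bigl(\frac{2^t}{3}-1\Bigr).
\]
\end{theorem}

The network that we construct has no dissimilar good explanation. The calls are
needed to rule one out, which the algorithm of Theorem \ref{algorithm} does
within its stated bound.

\begin{proof}
Put $g=\ln r$. Divide the variables into a block $B$ of size $D-2d$ and a
remainder $U$. Note that $|U|\ge n/2\ge4d$. In (\ref{additive}), let $w_i$ be
uniform on $[-\frac1{2\phi},\frac1{2\phi}]$ for $i\in B$ and uniform on
$[-\frac1\phi,0]$ for $i\in U$. Let $F$ consist of the explanations that are
constant on $B$ and have at most $d$ ones on $U$. We take the $H_i$ as roots
with log-odds $w_i$, and add one evidence node with
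$\pr(\be\mid\bh)=e^{-n/\phi}$ for $\bh\in F$ and $0$ otherwise. Almost surely
$\bh^*$ is unique and zero on $U$. All of $F$ then lies within distance $D-d$ of
$\bh^*$.

Let $J$ consist of the $4d$ indices in $U$ with the smallest $|w_i|$. The
expectation of $\max_{i\in J}|w_i|$ is $4d/(\phi(|U|+1))<16/\kappa$. So this
maximum is at most $32/\kappa$ with probability at least $\frac12$.
Independently, $|\sum_{i\in B}w_i|\le g/2$ with probability at least
$\min\{1,\phi g/n\}$. Indeed, if $B\ne\emptyset$ this sum has a symmetric
unimodal density, supported on an interval of length at most $n/\phi$. Fix a $w$
with both properties. It remains to show that the expected number of calls for
this $w$ is at least $2^t/3-1$.

Draw an explanation $\bx$ as follows. It is opposite to $\bh^*$ on $B$, zero on
$U\setminus J$, and uniform on $J$ subject to having at least $2d$ ones there.
Then $\bx\notin F$ and $d_H(\bx,\bh^*)\ge D$. Form a second network by raising
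$\pr(\be\mid\bx)$ until $s(\bx)=s(\bh^*)-g$. The required value is at most $1$,
because $\sum_i|w_i|\le n/\phi$. No other score changes, and $\bx$ is the only
correct output for the second network.

A call on $\ba$ can distinguish the two networks only if $\bx$ extends $\ba$.
Suppose that it does, and that $\ba$ has fewer than $t$ ones on $U$. Consider
the explanation that agrees with $\bx$ on $B$ and has exactly these ones on $U$.
It extends $\ba$, it lies in $F$, and its score exceeds
$s(\bh^*)-g/2-32t/\kappa\ge s(\bx)$. So both networks give the same answer. On
the other hand, a fixed $\ba$ with at least $t$ ones on $U$ is extended by $\bx$
with probability at most $2\cdot2^{-t}$, since at least half of all assignments
to $J$ have $2d$ or more ones. For the same reason, a fixed output equals $\bx$
with probability at most $2\cdot2^{-t}$.

Fix the coins of the algorithm, and let $Q$ be its number of calls on the first
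network. On the second network it can output $\bx$ only if one of these $Q$
calls distinguishes the networks, or if its output on the first network is
$\bx$. This has probability at most $(Q+1)2^{1-t}$. Averaging over the coins
gives $(\EE Q+1)2^{1-t}\ge\frac23$, as required. \qed
\end{proof}

\begin{corollary}
Let $d=\omega(\log n)$ and $2d\le D\le n/4$. An algorithm as in Theorem
\ref{calls} whose expected number of calls on all $\phi$-smooth networks is
polynomial in $n$ exists if and only if $r^\kappa$ is polynomially bounded in
$n$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{algorithm}. If $r^\kappa$ is not polynomially
bounded, then $t/\log n$ is unbounded. Whenever $t\ge1$ we have
$(\phi\ln r)/n=(d\kappa\ln r)/(2n^2)\ge n^{-2}$, so the bound in Theorem
\ref{calls} is not polynomial. \qed
\end{proof}

Theorem \ref{calls} also shows that neither the noise nor the slack can be
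dropped. Letting $\phi\to\infty$ gives $2^{\Omega(d)}$ calls in the worst case.
For fixed $\phi$ and $r$, taking $D=\lfloor n/4\rfloor$ and
$d=\lceil\sqrt n\rceil$ shows that attaining the distance $D$ without slack
requires $2^{\Omega(\sqrt n)}$ calls.

\section{Conclusion}
\label{Conclusion}

We have shown that under noise a single exponent, $\kappa=2\phi n/d$, governs
both how many dissimilar plausible explanations a Bayesian network can have and
how many MAP calls it takes to find them. For fixed noise, a fixed plausibility
ratio, and dissimilarity in a fixed fraction of the variables, finding
representatives of all alternatives is at most polynomially harder than finding
the best explanation. This does not make \pmap\ itself tractable, and our lower
bound on calls does not apply to algorithms that inspect the network.

Some constants remain undetermined. The exponent is sharp for the class of
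$\phi$-smooth networks as $d/n\to0$, but we have not shown that the value
$\phi=\rho/\sigma$ of Lemma \ref{cpt} gives the best exponent for uniformly
perturbed CPTs. For the {\em expectation} of $K(r,d)$, as opposed to its typical
value, Theorems \ref{packing} and \ref{sharp} only place the exponent between
$\kappa$ and $(2\ln2)\kappa$. It would also be useful to know whether the
algorithm can be derandomized, and whether a similar law holds for the dependent
errors that arise when parameters are learned from incomplete data.

\end{document}
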